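# Exact Leader Estimation from One Bit per Link: Cut Medians and the Limits of Distributed Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of agents must differentiate a leader's signal $m$ times, although no agent knows which of its links, if any, comes from the leader. Aldana-López, Gómez-Gutiérrez, Usai and Haimovich solved this problem using real-valued disagreements, with an error bound governed by the largest noise level on the leader links. We show that one comparison bit per link, shared by its two ends, suffices for every $m$. The network is fixed and undirected, and bounds on the $(m+1)$-th derivative and on the number of agents are known. Without noise, every agent connected to the leader becomes exact in finite time. With noise on the leader links, the largest level is replaced by an agent-dependent *upper cut median* of the levels, and the constants do not depend on the network.

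Conversely, consider any protocol that cannot distinguish leader links from follower links, and that is exact whenever uncorrupted links form a strict majority of the links leaving each set of agents. Its worst-case error is at least of the same order, evaluated at the *lower cut median*. The two medians coincide unless minimum cuts tie. A sampled-data version retains the usual accuracy orders in the sampling step.

## 1 Introduction

A distributed differentiator lets every agent in a network recover a leader's signal $u$ and its first $m$ derivatives, although only some agents receive $u$. In the protocol of Aldana-López, Gómez-Gutiérrez, Usai and Haimovich [1], each agent shows one scalar to its neighbors and treats the leader like any other neighbor. The sum of its disagreements drives a copy of Levant's robust exact differentiator (RED) [2]. If $|u^{(m+1)}|\le L$, the estimates become exact in finite time. If every leader link has noise at most $\bar\varepsilon$, the error in the $\mu$-th derivative is of order $\bar\varepsilon^{(m+1-\mu)/(m+1)}$.

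A Lyapunov function and numerical gain rules for this protocol at every order were later given in [3]. Related protocols treat directed graphs and relative measurements [4, 5]. All of them use the magnitude of the disagreement. The exponent of $\bar\varepsilon$ cannot be improved even for one agent, a case in which optimal differentiators are now known at every order [6]. We therefore ask two other questions. How little can an agent learn from each link? And when the leader links have different, unknown noise levels, must the worst one determine the accuracy?

Signs of disagreements are known to suffice for first-order consensus [7]. Ben-Ameur, Bianchi and Jakubowicz [8] connected such protocols with total variation, cuts and resistance to stubborn agents for static data; our cut inequality uses their coarea argument. Distributed medians appear in [9, 10]. In differentiation, however, $\dot u$ may be unbounded, so a fixed multiple of a sign cannot dominate it. Adaptive delta modulation [11] and zooming quantizers [12] handle such situations by changing a scale. We obtain the scale from one extra state, the integral of the signs. This state resembles the filtering variables of [13], and it keeps the error system homogeneous.

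The contributions are the following.

- We construct a distributed differentiator of arbitrary order that uses one shared bit per link. It has $m+2$ states per agent, ordinary RED gains, and one gain proportional to a bound on the network size. We are not aware of an earlier homogeneous one-bit differentiator of arbitrary order, even for one agent.
- For noise on the leader links, we bound each agent's error by its upper cut median, with network-independent constants. This median can vanish even when some links carry arbitrary signals.
- We prove a lower bound at the lower cut median for all leader-blind protocols that are exact under a strict cut majority. With no exactness assumption, we show that no leader-blind protocol can replace the largest noise level by the second largest on all connected networks.
- We bound the effects of sampling and of errors in the shared comparisons. Separate errors at the two ends of a follower link are not tolerated. This is unavoidable for time-invariant protocols that have the same exactness property and output their position estimate.

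Table 1 compares the guarantees.

| | Protocol of [1] | This work |
|---|---|---|
| Information used | sum of real disagreements | one shared bit per link |
| States per agent | $m+1$ | $m+2$ |
| Noise level in the bound | largest level | upper cut median |
| Constants for leader-link noise | may depend on the graph | independent of the graph |
| One biased leader link | shifts every agent | no steady-state effect where the upper cut median is zero |

*Table 1: Guarantees for arbitrary differentiation order.*

Section 2 presents the protocol, the two main theorems and their proofs. Section 3 treats follower-link noise and sampling. Section 4 works out two examples, and Section 5 concludes.

**Notation:** Throughout, $m\ge1$ and $n=m+1$. Let $a_+=\max\{a,0\}$ and $\lceil a\rfloor^\alpha=|a|^\alpha\operatorname{sign}(a)$, with $\lceil a\rfloor^0=\operatorname{sign}(a)$. The set $\operatorname{Sign}(a)$ is $\{\operatorname{sign}(a)\}$ if $a\ne0$ and $[-1,1]$ if $a=0$. For $\mathbf z=(z_0,\dots,z_m)$, put $|\mathbf z|_\infty=\max_\mu|z_\mu|$ and $\|\mathbf z\|=\max_\mu|z_\mu|^{1/(n-\mu)}$.

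## 2 Main result

### 2.1 Problem statement: a one-bit leader observer

A *network* consists of a finite set $\mathcal I$ of agents, undirected *follower links* between distinct agents, and *leader links*, each attached to one agent. Parallel links, including several leader links at one agent, are allowed. Let $N$ be a known upper bound on $|\mathcal I|$, and let $d\ge1$ bound the number of links at any agent.

A leader signal $u$ is *admissible* if $u^{(m)}$ is $L$-Lipschitz, where $L>0$ is known. Leader link $l$ carries $u+\varepsilon_l$. The noise $\varepsilon_l$ is measurable, locally bounded, and satisfies $|\varepsilon_l(t)|\le\bar\varepsilon_l$. The *levels* $\bar\varepsilon_l\in[0,\infty]$ are unknown to the agents. As in [1], follower links are noise-free; this is relaxed in Section 3.

Agent $i$ has a real output $y_i$. From each of its links it learns only a sign:

$$
\begin{aligned}
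\sigma_{i,l}=-\sigma_{j,l}&\in\operatorname{Sign}(y_i-y_j)&&\text{if $l$ joins $i$ and $j$},\\
\sigma_{i,l}&\in\operatorname{Sign}(y_i-u-\varepsilon_l)&&\text{if $l$ is a leader link at $i$}.
\end{aligned}\tag{1}
$$

Let $s_i=\sum_l\sigma_{i,l}$, summed over all links at $i$. The proposed protocol is

$$
\begin{aligned}
y_i&=x_{i,0}-L\lceil p_i\rfloor^{n},\qquad \dot p_i=\Gamma s_i,\\
\dot x_{i,\mu}&=x_{i,\mu+1}-k_\mu L\lceil p_i\rfloor^{m-\mu},\qquad \mu=0,\dots,m-1,\\
\dot x_{i,m}&\in-k_mL\operatorname{Sign}(p_i).
\end{aligned}\tag{2}
$$

Since $x_{i,0}-y_i=L\lceil p_i\rfloor^n$, the last two lines are a RED whose input is the agent's own output. The state $p_i$ moves that output in response to the signs.

A solution is a locally absolutely continuous trajectory that satisfies (1)–(2) almost everywhere. This includes all Filippov solutions. The right-hand side is measurable in time, locally bounded, and upper semicontinuous in the state with compact convex values, so solutions exist [14, §7]. They extend to all $t\ge0$, because $|\dot p_i|\le\Gamma d$ and the remaining states form an integrator chain driven by $p_i$.

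**Assumption 1.** The gains $k_0,\dots,k_m>0$ are RED gains. That is, there is $T_0>0$ such that every solution of

$$
\dot z_\mu=z_{\mu+1}-k_\mu\lceil z_0\rfloor^{\frac{m-\mu}{n}}\quad(\mu<m),\qquad
\dot z_m\in-k_m\operatorname{Sign}(z_0)+[-1,1]\tag{3}
$$

with $|\mathbf z(0)|_\infty\le2$ vanishes for $t\ge T_0$.

Such gains exist for every $m$ [2, 15, 16]. They do not depend on the network.

### 2.2 Main theorems

Fix a finite threshold $\tau\ge0$. Call a leader link *good* if $\bar\varepsilon_l\le\tau$ and *bad* otherwise. For $S\subseteq\mathcal I$, let $g_\tau(S)$ and $b_\tau(S)$ count the good and bad links attached to $S$. For disjoint sets, let $\operatorname{cut}(S,S')$ count the follower links between them. Define

$$
F_\tau(S)=\operatorname{cut}(S,\mathcal I\setminus S)+g_\tau(S)-b_\tau(S).
$$

This function is integer-valued and submodular, so unions and intersections of minimizers are minimizers. Denote its smallest and largest minimizers by $S_\tau^-$ and $S_\tau^+$.

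**Definition 1.** The *lower* and *upper cut medians* at agent $i$ are

$$
\varepsilon_i^-=\min\{\tau\ge0:i\notin S_\tau^-\},\qquad
\varepsilon_i^+=\min\{\tau\ge0:i\notin S_\tau^+\},
$$

with $\min\emptyset=\infty$.

The minima are attained because $F_\tau$ is a right-continuous step function of $\tau$. Always $\varepsilon_i^-\le\varepsilon_i^+$, with equality if each $F_\tau$ has a unique minimizer. For a single agent, these are the ordinary lower and upper medians of its levels.

If the network is connected, has a leader link, and all levels are at most $\bar\varepsilon$, then $F_{\bar\varepsilon}(S)\ge1$ for every nonempty $S$. Hence $\varepsilon_i^+\le\bar\varepsilon$ in the setting of [1].

Measure the initial error by

$$
R_0=\max_{j,\mu}\ \max\Big\{|p_j(0)|,\ \big|(x_{j,\mu}(0)-u^{(\mu)}(0))/L\big|^{\frac1{n-\mu}}\Big\}.
$$

**Theorem 1.** *Under Assumption 1 there are constants $\gamma,c>0$, depending only on $m$ and $k_0,\dots,k_m$, with the following property. Take any network with at most $N$ agents, any levels, any admissible $u$, and $\Gamma\ge\gamma N$. For every solution of (1)–(2), every agent with $\varepsilon_i^+<\infty$, and all $t\ge cR_0$,*

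$$
|x_{i,\mu}(t)-u^{(\mu)}(t)|\le c\,L^{\frac\mu n}(\varepsilon_i^+)^{\frac{n-\mu}{n}},\qquad\mu=0,\dots,m.\tag{4}
$$

*Moreover,*

$$
\limsup_{t\to\infty}|y_i(t)-u(t)|\le(1+cN/\Gamma)\,\varepsilon_i^+.\tag{5}
$$

*In particular, every agent with $\varepsilon_i^+=0$ is exact in finite time.*

To state the converse, we formalize the requirement that agents do not know who the leader is. A *protocol* assigns a nonempty set of *executions* to each network and each choice of locally bounded measurable signals on its leader links. An execution specifies, for each agent, a locally bounded measurable output $y_i$ and estimates $\xi_{i,0},\dots,\xi_{i,m}$.

**Definition 2.** A protocol is *leader-blind* if it is closed under the following restriction. Take an execution and a nonempty set $S$ of agents. Delete the other agents, and turn each link from $i\in S$ to $j\notin S$ into a leader link at $i$ carrying $y_j$. Then the signals of the agents in $S$ form an execution of the smaller network.

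This is a version of the locality axiom of Fischer, Lynch and Merritt [17]. It allows arbitrary memory, clocks, identifiers and a common bound on the network size. It excludes prior knowledge of what lies at the other end of a link.

**Definition 3.** A protocol is *cut-exact up to size $N$* if the following holds on every network with at most $N$ agents. Whenever $u$ is admissible, all levels belong to $\{0,\infty\}$, and $F_0(S)\ge1$ for every nonempty $S$, every execution satisfies $\xi_{i,\mu}-u^{(\mu)}\to0$ for all $i,\mu$.

Protocol (1)–(2), with $\xi_{i,0}=y_i$ and $\xi_{i,\mu}=x_{i,\mu}$ for $\mu\ge1$, is leader-blind. By Theorem 1, it is cut-exact up to size $N$ when $\Gamma\ge\gamma N$.

**Theorem 2.** *Consider any leader-blind protocol.*

*(a) Suppose it is cut-exact up to size $N$. Take any network with at most $N$ agents, any levels, any agent $i$, and any finite $\lambda$ with $0<\lambda\le\varepsilon_i^-$. There are an admissible $u$ and noises within these levels such that every execution satisfies*

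$$
\limsup_{t\to\infty}|\xi_{i,\mu}(t)-u^{(\mu)}(t)|\ge(2L)^{\frac\mu n}\lambda^{\frac{n-\mu}{n}},\qquad\mu=0,\dots,m.\tag{6}
$$

*(b) No exactness is assumed in this part. For every $q\ge1$, there is an execution on a path of $q+1$ agents, each with one leader link, in which $u$ is admissible, $q$ leader links are noise-free, and one agent's position error is unbounded.*

When $\varepsilon_i^-=\varepsilon_i^+$, bounds (4) and (6) match up to a constant independent of the network. For the position, (5) and (6) match up to the factor $1+cN/\Gamma$. Beating (6) at even one agent of one network costs exactness in a situation where (2) is exact.

**Remark 1.** Suppose agents could recognize leader links and relay their signals. On a connected network they could then take the pointwise median of these signals, whose error is at most the ordinary upper median of all levels. The obstruction in Theorem 2(b) therefore comes from not knowing who the leader is.

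### 2.3 Proof of the main result

#### 2.3.1 Proof of Theorem 1

We first turn the cut condition into a dissipation inequality. This shows that the outputs approach $u$ much faster than the RED states move. Each RED then receives an almost noise-free input, which gives a contraction that can be iterated by homogeneity, as in [2, 15].

Divide $u$, $x_{i,\mu}$, $y_i$ and all noises by $L$, so that $L=1$. Fix a finite $\tau$ for which $\mathcal U=\mathcal I\setminus S_\tau^+$ is nonempty. Put

$$
z_{i,\mu}=x_{i,\mu}-u^{(\mu)},\qquad e_i=y_i-u=z_{i,0}-\lceil p_i\rfloor^n.
$$

For use in Section 3, we allow two perturbations. The first is a comparison error on follower links:

$$
\sigma_{i,l}=-\sigma_{j,l}\in\operatorname{Sign}(y_i-y_j+\nu_l),\qquad|\nu_l|\le\bar\nu.\tag{7}
$$

The second is a sampling step $\Delta\ge0$. Let $\hat t$ be the last multiple of $\Delta$ not exceeding $t$. If $\Delta=0$, let $\hat t=t$ and regard every time as a sampling instant. We study

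$$
\begin{aligned}
e_i&=z_{i,0}-\lceil p_i\rfloor^n,\qquad \dot p_i(t)=\Gamma s_i(\hat t),\\
\dot z_{i,\mu}(t)&=z_{i,\mu+1}(\hat t)-k_\mu\lceil p_i(\hat t)\rfloor^{m-\mu}+r_{i,\mu}(t)\quad(\mu<m),\\
\dot z_{i,m}(t)&\in-k_m\operatorname{Sign}(p_i(\hat t))+[-1,1],\\
|r_{i,\mu}(t)|&\le\Delta\max\{\Delta,\|\mathbf z_i(\hat t)\|\}^{m-\mu-1}.
\end{aligned}\tag{8}
$$

Theorem 1 concerns $\Delta=\bar\nu=0$, in which case $r_{i,\mu}=0$. Define

$$
E(t)=\max_{i\in\mathcal U}|e_i(t)|,\qquad R(t)=\max\Big\{E(t)^{1/n},\ \max_{i\in\mathcal U}\|\mathbf z_i(t)\|\Big\}.
$$

Note that $|p_i|\le2R$ for $i\in\mathcal U$.

Say that the signs in use at time $t$ are *$\omega$-accurate* if both of the following hold.

- On each follower link between $i,j\in\mathcal U$, agent $i$ uses $\operatorname{sign}(e_i(t)-e_j(t))$ whenever $|e_i(t)-e_j(t)|>\omega$.
- On each good leader link at $i\in\mathcal U$, it uses $\operatorname{sign}(e_i(t))$ whenever $|e_i(t)|>\tau+\omega$.

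For $\Delta=\bar\nu=0$, the signs are $0$-accurate.

**Lemma 3.** *Suppose the signs are $\omega$-accurate at time $t$. Let $h\ge\tau$ and $\phi_i=(e_i(t)-h)_+$. Then*

$$
\sum_{i\in\mathcal U}s_i(\hat t)\,\phi_i\ \ge\ \max_{i\in\mathcal U}\phi_i-2Nd\,\omega.
$$

*Proof.* A follower link within $\mathcal U$ contributes $\sigma_{i,l}(\phi_i-\phi_j)$. If $|\phi_i-\phi_j|>\omega$, then $e_i-e_j$ has the same sign and magnitude greater than $\omega$, so the contribution is $|\phi_i-\phi_j|$. In all cases it is at least $|\phi_i-\phi_j|-2\omega$.

In the same way, a good leader link at $i$ contributes at least $\phi_i-2\omega$. A bad leader link at $i$, or a link from $i$ to $S_\tau^+$, contributes at least $-\phi_i$.

There are at most $Nd$ links. Write each of these bounds as an integral over the level sets $S_v=\{i\in\mathcal U:\phi_i>v\}$. The sum is then at least

$$
\int_0^\infty\!\big[\operatorname{cut}(S_v,\mathcal U\setminus S_v)+g_\tau(S_v)-b_\tau(S_v)-\operatorname{cut}(S_v,S_\tau^+)\big]\,dv-2Nd\,\omega .
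$$

The integrand equals $F_\tau(S_\tau^+\cup S_v)-F_\tau(S_\tau^+)$. Since $S_\tau^+$ is the largest minimizer, it is at least $1$ whenever $S_v\neq\emptyset$. ∎

**Lemma 4.** *On $[t_0,t]$, suppose the signs are $\omega$-accurate, and that $|\dot z_{i,0}|\le V$ and $|p_i|\le P$ for $i\in\mathcal U$. Put*

$$
\Lambda=n(P+1)^m,\qquad\beta=4N\sqrt{\Lambda d\,\omega},
$$

*and assume $\beta\le1$. If $h_0\ge\tau$ and*

$$
t-t_0\ge\frac{4(n+1)N}{\Gamma}\,\big(E(t_0)-h_0\big)_+^{1/n},
$$

*then $E(t)\le h_0+V(t-t_0)+\beta$.*

*Proof.* Let $h$ be the affine function of time with $h(t_0)=h_0$ and slope $V$. Define

$$
\Phi(a,p)=\int_p^\infty\big(a-\lceil v\rfloor^n\big)_+\,dv,\qquad
Q=\sum_{i\in\mathcal U}\Phi(z_{i,0}-h,\,p_i),\qquad
W=\max_{i\in\mathcal U}(e_i-h)_+ .
$$

The function $\Phi$ is a one-sided Bregman divergence. By Lemma 6 in Appendix A, it is continuously differentiable and nondecreasing in $a$, with $\partial_p\Phi=-(a-\lceil p\rfloor^n)_+$. Each $z_{i,0}-h$ is nonincreasing. Lemma 3 therefore gives, almost everywhere,

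$$
\dot Q\le-\sum_{i\in\mathcal U}\dot p_i\,(e_i-h)_+\le-\Gamma(W-2Nd\,\omega).
$$

Put $\chi=(Q/2N)^{1/(n+1)}$. Lemma 6 gives $Q\le2NW^{1+1/n}$, that is, $\chi^n\le W$. Wherever $\chi^n>4Nd\,\omega$, it follows that

$$
2N(n+1)\chi^n\dot\chi=\dot Q\le-\tfrac12\Gamma\chi^n,
\qquad\text{so}\qquad
\dot\chi\le-\frac{\Gamma}{4(n+1)N}.
$$

Since $\chi(t_0)\le(E(t_0)-h_0)_+^{1/n}$, the region $\chi^n\le4Nd\,\omega$ is reached by time $t$ and cannot be left. The assumption $\beta\le1$ implies $4Nd\,\omega\le1$. Hence

$$
Q(t)\le2N(4Nd\,\omega)^{1+1/n}\le8N^2d\,\omega=\frac{\beta^2}{2\Lambda}.
$$

The last assertion of Lemma 6 now gives $W(t)\le\beta$, which is the required upper bound on each $e_i(t)$. Reversing the signs of all errors, states $p_i$ and comparisons preserves the hypotheses and gives the lower bound. ∎

Collect the perturbations in the single quantity

$$
\kappa=\tau^{1/n}+(N^2d\,\bar\nu)^{1/n}+\Gamma N^2d^2\Delta .
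$$

**Lemma 5.** *There are $T,C,\gamma\ge1$ and $\eta\in(0,1]$, depending only on $m$ and the gains $k_\mu$, with the following property. Let $\Gamma\ge\gamma N$, let $t_0$ be a sampling instant, and let $\rho>0$ satisfy $R(t_0)\le\rho$ and $\kappa\le\eta\rho$. Then*

$$
R\le C\rho\ \text{ on }[t_0,\,t_0+(T+1)\rho],\qquad
R\le\rho/2\ \text{ on }[t_0+T\rho,\,t_0+(T+1)\rho].
$$

*Proof.* System (8) is unchanged if time, $\Delta$ and $p_i$ are divided by $\rho$, each $z_{i,\mu}$ by $\rho^{n-\mu}$, and $e_i$, $\tau$ and all noises and levels by $\rho^n$. We may therefore take $\rho=1$ and $t_0=0$.

*Choice of constants.* Set

$$
\begin{gathered}
T=T_0+1,\qquad K=2+2^m\max_\mu k_\mu,\qquad C=3+K(T+2),\\
V=KC^m,\qquad\Lambda=n(2C+1)^m.
\end{gathered}
$$

Take $\delta\in(0,2^{-n}]$ from Lemma 7 in Appendix B, applied with the bound $C^n$. Put $\gamma=16(n+1)CV/\delta$ and

$$
\theta=\frac{4(n+1)NC}{\Gamma},\qquad
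\omega=2(V+\Lambda\Gamma d)\Delta+\bar\nu,\qquad
\beta=4N\sqrt{\Lambda d\,\omega}.
$$

Then $V\theta\le\delta/4$, and in particular $\theta\le1$. If $\kappa\le\eta\le1$, then $\Delta\le1$, $\tau\le\eta$, and

$$
N^2d\,\omega\le(2V+2\Lambda+1)\eta .
$$

We can thus choose $\eta$, depending only on $m$ and the gains, so that $\tau,\omega,\beta\le\delta/4$.

*Step 1: boundedness.* Let $t_1$ be the largest time in $[0,T+2]$ such that $R\le C$ on $[0,t_1]$. On this interval, (8) gives, for $i\in\mathcal U$,

$$
|p_i|\le2C,\qquad|\dot z_{i,\mu}|\le KC^{m-\mu}\le V,\qquad|\dot e_i|\le V+\Lambda\Gamma d.
$$

The last bound shows that the signs are $\omega$-accurate. Lemma 4 with $t_0=0$ and $h_0=1$, together with direct integration, yields

$$
E(t_1)\le2+K(T+2)C^m<C^n,\qquad
|z_{i,\mu}(t_1)|\le1+K(T+2)C^{m-\mu}<C^{n-\mu}.
$$

Hence $R(t_1)<C$, which forces $t_1=T+2$.

*Step 2: the outputs.* For $t\in[\theta,T+2]$, apply Lemma 4 on $[t-\theta,t]$ with $h_0=\tau$. This is allowed because $E^{1/n}\le C$. It gives

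$$
E(t)\le\tau+V\theta+\beta\le3\delta/4.
$$

*Step 3: the RED states.* Write (3) as $\dot{\mathbf z}\in G(\mathbf z)$. For $i\in\mathcal U$ and $t\in[\theta,T+2]$, let

$$
\mathbf z'=\mathbf z_i(\hat t)-(e_i(\hat t),0,\dots,0).
$$

Its first component is $\lceil p_i(\hat t)\rfloor^n$. Thus (8) says that $\dot{\mathbf z}_i(t)\in G(\mathbf z')+\mathbf r$, with $|\mathbf r|_\infty\le\Delta C^{m-1}\le\delta$. Also,

$$
|\mathbf z'-\mathbf z_i(t)|_\infty\le V\Delta+E(t)+(V+\Lambda\Gamma d)\Delta\le E(t)+\omega\le\delta .
$$

So $\mathbf z_i$ is a $\delta$-solution in the sense of Appendix B, and $|\mathbf z_i(\theta)|_\infty\le1+V\theta\le2$. Lemma 7 gives $\|\mathbf z_i\|\le1/2$ on $[\theta+T_0,\theta+T_0+2]$, which contains $[T,T+1]$. Step 2 gives $E\le2^{-n}$ there. ∎

We now complete the proof of Theorem 1. Take any $\rho_*>\kappa/\eta$ and put $\rho_j=\max\{2^{-j}R(0),\rho_*\}$. Starting from $t_0=0$, choose sampling instants

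$$
t_{j+1}\in[t_j+T\rho_j,\ t_j+(T+1)\rho_j].
$$

They exist because $\Delta\le\rho_j$. By induction, Lemma 5 gives $R(t_j)\le\rho_j$ and $R\le C\rho_j$ on $[t_j,t_{j+1}]$.

The steps with $\rho_j>\rho_*$ take total time at most $2(T+1)R(0)\le4(T+1)R_0$. The remaining steps have length at least $T\rho_*$, so they cover all later times. Letting $\rho_*$ decrease to $\kappa/\eta$, we obtain

$$
R(t)\le\bar R:=C\kappa/\eta\qquad\text{for all }t\ge4(T+1)R_0.\tag{9}
$$

Take $\Delta=\bar\nu=0$ and $\tau=\varepsilon_i^+$. Then $i\in\mathcal U$, and restoring $L$ in (9) gives (4).

After the time in (9), we have $|\dot z_{j,0}|\le K\bar R^m$ for all $j\in\mathcal U$. Apply Lemma 4 with $\omega=0$ and $h_0=\tau$ on intervals of length $4(n+1)N\bar R/\Gamma$. For all large $t$, this gives

$$
E(t)\le\tau+4(n+1)K\bar R^{\,n}\frac N\Gamma=\Big(1+4(n+1)K(C/\eta)^n\frac N\Gamma\Big)\tau,
$$

which is (5). ∎

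#### 2.3.2 Proof of Theorem 2

Both parts use indistinguishability in the manner of [17]. In part (b), one link impersonates many agents, as in a Sybil attack [18].

*(a)* Choose $\tau\in[0,\lambda)$ so that no level lies in $(\tau,\lambda)$, and put $A=S_\tau^-$. Since $\tau<\varepsilon_i^-$, we have $i\in A$. Let

$$
f(t)=\lambda\sin(\Omega t),\qquad\Omega=(2L/\lambda)^{1/n},\qquad u=-f/2,\qquad\tilde u=f/2.
$$

Both $u$ and $\tilde u$ are admissible. Let the leader's signal be $u$. Put zero noise on the good links and noise $f$ on the bad links, whose levels are at least $\lambda$. The bad links then carry $\tilde u$.

Restrict any execution to $A$. In the smaller network, regard $\tilde u$ as the leader's signal. Assign level $0$ to the formerly bad links. Assign level $\infty$ to the formerly good links and to the links created by the restriction. The cut function $\tilde F_0$ of this network satisfies, for nonempty $S\subseteq A$,

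$$
\begin{aligned}
\tilde F_0(S)&=\operatorname{cut}(S,A\setminus S)+b_\tau(S)-g_\tau(S)-\operatorname{cut}(S,\mathcal I\setminus A)\\
&=F_\tau(A\setminus S)-F_\tau(A)\ \ge\ 1,
\end{aligned}
$$

because $A$ is the smallest minimizer. Cut-exactness gives $\xi_{i,\mu}-\tilde u^{(\mu)}\to0$. In the original network, therefore, $\xi_{i,\mu}-u^{(\mu)}=f^{(\mu)}+o(1)$. The amplitude of $f^{(\mu)}$ is $\lambda\Omega^\mu$, which is the right-hand side of (6).

*(b)* Take a path with agents $-q,\dots,q$, and give one leader link to every agent except $0$. Let the links at negative agents carry the signal $0$, and those at positive agents the signal $t$. Choose any execution.

Its restriction to $\{-q,\dots,0\}$ is an execution on a path of $q+1$ agents with one leader link each. The leader's signal is $u=0$, and only the leader link at agent $0$ can be corrupted. The restriction to $\{0,\dots,q\}$ has the same form with $u(t)=t$. Agent $0$ has the same estimate in both, and $\xi_{0,0}(t)$ and $\xi_{0,0}(t)-t$ cannot both be bounded. ∎

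**Remark 2.** In part (b), both $\emptyset$ and $\{0\}$ minimize $F_0$. Hence $\varepsilon_0^-=0$ and $\varepsilon_0^+=\infty$. It follows that no leader-blind protocol satisfies (4) on all networks with $\varepsilon_i^-$ in place of $\varepsilon_i^+$.

## 3 Performance analysis

### 3.1 Robustness under noise on the follower links

A comparison may be inaccurate, provided both ends of the link use the same result.

**Proposition 1.** *Under the assumptions of Theorem 1, let the follower links obey (7). Then every agent with $\varepsilon_i^+<\infty$ satisfies, for all $t\ge cR_0$,*

$$
|x_{i,\mu}(t)-u^{(\mu)}(t)|\le c\,L^{\frac\mu n}\big(\varepsilon_i^++N^2d\,\bar\nu\big)^{\frac{n-\mu}{n}},
$$

*where $c$ depends only on $m$ and the gains $k_\mu$.*

*Proof.* Use (9) with $\Delta=0$ and $\tau=\varepsilon_i^+$, and restore $L$. ∎

Suppose instead that each end receives its own noisy copy of the other end's output. An *execution with separate noise $\bar\nu$* consists of one execution for each agent, regarded as a one-agent network. The signal received on each follower link must be within $\bar\nu$ of the neighbor's output. Call a protocol *time-invariant* if every time-shifted tail of an execution is an execution for the shifted input signals.

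The next result adapts the stalemate argument of resilient consensus [19].

**Proposition 2.** *Consider a time-invariant protocol with $y_i=\xi_{i,0}$ that is cut-exact up to size $1$. There is a connected network of six agents with one noise-free leader link and the following property. For every $\bar\nu>0$ and $M\in\mathbb R$, some execution with separate noise $\bar\nu$ and $u=0$ has three position estimates converging to $M$.*

*Proof.* Join the triangles $\{1,2,3\}$ and $\{4,5,6\}$ by a link between $3$ and $4$. Attach the leader link to agent $1$. Put $v_i=0$ on the first triangle and $v_i=M$ on the second.

Feed each agent the constant $v_j$ on its link from $j$, and $0$ on the leader link. A strict majority of the links at agent $i$ then carry $v_i$. Cut-exactness of the one-agent network gives $y_i\to v_i$. After discarding an initial time interval, $|y_j-v_j|\le\bar\nu$ for all $j$. The constants are therefore permitted noisy copies of the outputs. ∎

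Thus, within this class, cut-exactness is incompatible with robustness to separate noise on the follower links, even if real values are exchanged.

### 3.2 Sampled-data implementation

We use the Taylor discretization of [20], as does [1]. For $\Delta>0$ and $\mu=0,\dots,m$, set

$$
\begin{aligned}
y_i[k]&=x_{i,0}[k]-L\lceil p_i[k]\rfloor^n,\qquad p_i[k+1]=p_i[k]+\Delta\Gamma s_i[k],\\
x_{i,\mu}[k+1]&=\sum_{j=0}^{m-\mu}\frac{\Delta^j}{j!}x_{i,\mu+j}[k]-\Delta k_\mu L\lceil p_i[k]\rfloor^{m-\mu}.
\end{aligned}\tag{10}
$$

The signs are taken at time $k\Delta$, with (7) on the follower links. A tie may be resolved either way, as long as the two ends use opposite values. Each link then supplies exactly one bit per sample.

**Proposition 3.** *Under the assumptions of Proposition 1, every solution of (10) satisfies, for $\varepsilon_i^+<\infty$ and $k\Delta\ge cR_0$,*

$$
|x_{i,\mu}[k]-u^{(\mu)}(k\Delta)|\le cL\left[\Big(\frac{\varepsilon_i^++N^2d\,\bar\nu}{L}\Big)^{1/n}+\Gamma N^2d^2\Delta\right]^{n-\mu},
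$$

*where $c$ depends only on $m$ and the gains $k_\mu$.*

*Proof.* Normalize $L=1$ and subtract the Taylor expansion of $u^{(\mu)}$ from (10). The remainder has magnitude at most $\Delta^{n-\mu}/(n-\mu)!$. Interpolate $\mathbf z_i$ and $p_i$ linearly between samples, and put $e_i=z_{i,0}-\lceil p_i\rfloor^n$.

The equations for $p_i$ and $z_{i,m}$ in (8) follow directly. For $\mu<m$, the extra term satisfies

$$
|r_{i,\mu}|\le\sum_{j=2}^{m-\mu}\frac{\Delta^{j-1}}{j!}|z_{i,\mu+j}(\hat t)|+\frac{\Delta^{m-\mu}}{(n-\mu)!}
\le\Delta\max\{\Delta,\|\mathbf z_i(\hat t)\|\}^{m-\mu-1},
$$

since $\sum_{j\ge2}1/j!<1$. Hence (8) holds, and (9) proves the claim. ∎

When $\varepsilon_i^+=\bar\nu=0$, the error is $O(\Delta^{m+1-\mu})$. This is the order obtained in [1] from real-valued disagreements.

## 4 Worked examples

### 4.1 A cycle with three leader links

The simulations in [1] use a cycle of ten agents, with leader links at agents $1$, $3$ and $5$. Every nonempty proper set of agents has at least two follower links leaving it.

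If at most one leader link is bad, $\emptyset$ is the only minimizer of $F_\tau$. If at least two are bad, $\mathcal I$ is the only minimizer. Both cut medians therefore equal the middle one of the three levels, at every agent. Theorems 1 and 2(a) match for all levels and all $m$.

Now give the link at agent $3$ a constant bias $M$, and keep the other two noise-free. For any convergent tuning, the protocol of [1] converges to the profile at which each agent's disagreements sum to zero. Solving these linear equations gives the position errors

$$
\tfrac M5\,(1,2,3,2,1,1,1,1,1,1).
$$

Protocol (1)–(2) makes all ten agents exact, within a time bound that does not depend on $M$.

### 4.2 A bottleneck

Join a triangle by one link to a connected graph on $q\ge4$ other agents. Give every agent one leader link, with level $\lambda>0$ in the triangle and level $0$ elsewhere.

For $\tau<\lambda$, the triangle has $F_\tau=-2$, and every other set has $F_\tau\ge-1$. For $\tau\ge\lambda$, the only minimizer is $\emptyset$. Both cut medians thus equal $\lambda$ in the triangle and $0$ elsewhere.

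The $q$ outside agents are exact by Theorem 1. In the triangle, every leader-blind protocol that is cut-exact up to size $q+3$ has worst-case position error at least $\lambda$. This holds although the fraction of noise-free leader links tends to one as $q$ grows.

## 5 Conclusions

On fixed undirected networks with a known size bound, exact distributed differentiation of any order needs only one shared comparison bit per link. The same protocol replaces the largest leader-link noise level by the upper cut median, with constants independent of the network. No leader-blind cut-exact protocol can go below the bound set by the lower cut median. This determines the optimal accuracy in that class, up to a constant, wherever the two medians agree.

Several questions remain. We have not determined which ties between minimum cuts can be resolved favorably. The constant $\gamma$ comes from a compactness argument and is not given numerically. The powers of $N$ and $d$ in Section 3 are not claimed to be optimal.

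## Appendix A: Auxiliary results

**Lemma 6.** *Let $\Phi(a,p)=\int_p^\infty(a-\lceil v\rfloor^n)_+\,dv$ and $w=(a-\lceil p\rfloor^n)_+$. Then $\Phi$ is continuously differentiable, and*

$$
\partial_a\Phi=(\lceil a\rfloor^{1/n}-p)_+,\qquad\partial_p\Phi=-w,\qquad0\le\Phi\le2w^{1+1/n}.
$$

*If $|p|\le P$, $0\le\beta\le1$ and $w>\beta$, then $\Phi>\beta^2/(2\Lambda)$, where $\Lambda=n(P+1)^m$.*

*Proof.* Differentiating the integral gives the two partial derivatives, and both are continuous.

If $w=0$, then $\Phi=0$. Otherwise the integrand is at most $w$ and vanishes beyond $\lceil a\rfloor^{1/n}$. The inequality $|\lceil a\rfloor^{1/n}-\lceil b\rfloor^{1/n}|\le2|a-b|^{1/n}$ shows that $[p,\lceil a\rfloor^{1/n}]$ has length at most $2w^{1/n}$. This gives the upper bound.

For the last assertion, the case $\beta=0$ follows from continuity of the integrand. If $\beta>0$, then $[p,p+\beta/\Lambda]\subseteq[-P-1,P+1]$, where $\lceil\cdot\rfloor^n$ is $\Lambda$-Lipschitz. On this interval the integrand exceeds $\beta-\Lambda(v-p)$, whose integral is $\beta^2/(2\Lambda)$. ∎

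## Appendix B: Perturbed homogeneous differentiators

Write (3) as $\dot{\mathbf z}\in G(\mathbf z)$. An absolutely continuous function is a *$\delta$-solution* if, for almost every $t$,

$$
\dot{\mathbf z}(t)\in G(\mathbf z')+\mathbf r\quad\text{for some }\mathbf z',\mathbf r\text{ with }|\mathbf z'-\mathbf z(t)|_\infty\le\delta,\ |\mathbf r|_\infty\le\delta.
$$

We use Filippov's closure lemma [14, §7]: if $G$ is upper semicontinuous with nonempty compact convex values, then a uniform limit of $\delta_j$-solutions with $\delta_j\to0$ is a solution. The map in (3) has these properties.

**Lemma 7.** *Let Assumption 1 hold and let $D>0$. For all sufficiently small $\delta>0$, every $\delta$-solution on $[0,T_0+2]$ with $|\mathbf z(0)|_\infty\le2$ and $|\mathbf z|_\infty\le D$ satisfies $\|\mathbf z\|\le1/2$ on $[T_0,T_0+2]$.*

*Proof.* Otherwise there are counterexamples with $\delta_j\to0$. They are uniformly bounded and, since $G$ is locally bounded, uniformly Lipschitz. By the Arzelà–Ascoli theorem and the closure lemma, a subsequence converges uniformly to a solution of (3) with $|\mathbf z(0)|_\infty\le2$. This solution vanishes on $[T_0,T_0+2]$, a contradiction. ∎
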